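# The Stability Mechanism Is Optimal for Private Community Detection over Many Dependent Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Seif, Nguyen, Vullikanti and Tandon (2022) showed that the communities of a stochastic block model (SBM) can be recovered exactly under $(\epsilon,\delta)$-edge differential privacy (DP), by releasing a non-private estimate only when it is stable. We ask how far this method can be improved, for a fixed number of equal communities at logarithmic degree. For one graph and $\delta=n^{-t}$, we show that its exact threshold is $I(t/2\epsilon)=1$, where $I$ is an explicit rate function. The semidefinite relaxation attains this threshold, and no other base estimator does better.

Our main result is that the same threshold limits *every* private mechanism when the network is observed repeatedly. Consider $T$ snapshots, each distributed as an SBM, with arbitrary dependence between them and $\log n\ll T\le n^{o(1)}$. If $I(t/2\epsilon)>1$, an online, polynomial-time stability mechanism recovers all of them. If $I(t/2\epsilon)<1$, there is a dependence structure under which every private mechanism fails on a constant fraction of them. We also find the sharp threshold for polynomially many snapshots. Finally, for at most polynomially many snapshots and under an explicit separation condition, the optimal budget for pure event-level privacy is $\Theta(\log(2+T/\log n))$.

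## 1. Introduction

In the symmetric SBM, $n$ vertices form $r$ communities of equal size. Two vertices are adjacent with probability $a\log n/n$ if they share a community, and with probability $b\log n/n$ otherwise. The threshold for recovering the partition exactly is $\sqrt a-\sqrt b=\sqrt r$. Both maximum likelihood estimation (MLE) and its semidefinite programming (SDP) relaxation attain it (Abbe et al., 2016; Hajek et al., 2016a,b).

Seif et al. (2022) studied this problem under edge DP. They gave sufficient conditions for three families of mechanisms, based on stability, sampling and randomized response. They left open both converse results and efficient stability mechanisms. Of the three families, stability looks the easiest to improve. It needs $\delta>0$, its budget grows with $\log(1/\delta)$, and it refuses to answer whenever a few edges could change the estimate. Sampling mechanisms achieve $\delta=0$ with a constant budget.

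A stability test, however, can be reused at almost no cost for as long as it keeps passing. This matters when communities are published repeatedly, since one long-lived edge then influences many outputs. We show that in this setting the stability threshold cannot be improved by any mechanism.

| Setting | Mechanisms covered by the converse | Limit | Theorem |
|---|---|---|---|
| One graph, $\delta=n^{-t}$ | stability, with any estimator | $I(t/2\epsilon)=1$ | 3.1 |
| $\log n\ll T= n^{\tau+o(1)}$, $\delta=n^{-t}$ | all | $I(t/2\epsilon)=1+\tau/2$ | 3.2, 3.3 |
| $\delta=0$, event level | all | $\epsilon\asymp\log(2+T/\log n)$ | 3.4 |
| $\delta=0$, pair level | all | $\epsilon\asymp 1+T/\log n$ | 3.4 |

*Table 1. Summary of results. The function $I$ is defined in (1). The last three rows concern worst-case dependence between snapshots. The last two assume $T=n^{\tau+o(1)}$ and $I(0)>1+\tau/2$.*

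### 1.1 Contributions

*1. The exact threshold of the stability mechanism.* We show that the SDP and MLE versions have the same threshold, and that it is the best possible over all base estimators. This improves Theorems 3.4 and 3.5 of Seif et al. It also shows that their Theorem 3.3 fails for some parameters.

*2. Many snapshots at the price of one.* A polynomial-time stability mechanism recovers $n^{o(1)}$ snapshots online at the same threshold. It protects the entire history of each pair of vertices.

*3. A converse for all mechanisms.* We construct a sequence of SBM snapshots in which two vertices keep the same neighbors throughout and change community only because their neighbors do. Their labels reveal these persistent edges. The resulting lower bound matches the stability threshold, including its constant.

*4. The price of pure privacy.* We determine the optimal $\epsilon$ up to a constant factor for every $\delta\le 1/n$, under the assumptions of Table 1. In particular, pure DP with a bounded budget is possible if and only if $T=O(\log n)$.

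### 1.2 Related Work

For a single graph, Chen et al. (2023) gave efficient private algorithms and a packing lower bound, with conditions stated up to constant factors. Nguyen and Vullikanti (2024) extended the stability approach to other block models and obtained polynomial running time by testing sufficient conditions for stability. We use that idea too. More recent work gives nearly linear time at slightly larger degrees (Cohen-Addad et al., 2026) and efficient weak and almost exact recovery under pure DP (Chen et al., 2026). These results concern one graph. Work on private block models over time has focused on change points (Li et al., 2022; Seif et al., 2024). We know of no earlier threshold for privately recovering a sequence of partitions. Our privacy notions come from the continual release of graph statistics (Fichtenberger et al., 2021; Raskhodnikova and Steiner, 2025).

Several of our tools are known. The stability mechanism is due to Thakurta and Smith (2013), and Bassily et al. (2018) combined it with the sparse vector technique. Algorithm 1 is a version of their method with tuned constants. Our SDP inequality is a primal variant of the certificate of Hajek et al. (2016b), sharpened to use the sum of two margins. Algorithm 2 is an exponential mechanism (McSherry and Talwar, 2007) with an inverse sensitivity score (Asi and Duchi, 2020).

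Our lower bounds end with a packing argument (Hardt and Talwar, 2010). The packing is built from the fingerprinting protocol for equality; Feldman and Xiao (2014) relate such protocols to pure privacy. Our counting argument borrows the mistake-bound viewpoint of Hardt and Rothblum (2010) and the information accounting of Russo and Van Roy (2016).

## 2. Problem Statement & Preliminaries

Fix $r\ge2$ and $a>b>0$, and let $n\to\infty$ through multiples of $r$. Write $K=n/r$, $L=\log n$, $p=aL/n$ and $q=bL/n$. A labeling $\sigma:[n]\to[r]$ is *balanced* if each community $C_i=\sigma^{-1}(i)$ has size $K$. Let $\mathbb P$ be the law of $(\sigma,A)$, where $\sigma$ is a uniform balanced labeling and $A$ is the adjacency matrix of an SBM with labels $\sigma$ and edge probabilities $p,q$.

We identify the partition given by $\sigma$ with the matrix $Z^\sigma_{uv}=\mathbf 1\{\sigma(u)=\sigma(v)\}$. We write $\operatorname{ham}(Z^\sigma,Z^{\sigma'})$ for the Hamming distance between $\sigma$ and $\sigma'$, minimized over renamings of the communities.

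**Definition 2.1 (Exact recovery of a sequence).** A joint law of $(\sigma_s,A_s)_{s\in[T]}$ is *admissible* if each $(\sigma_s,A_s)$ has law $\mathbb P$. A mechanism receives $\mathbf A=(A_1,\dots,A_T)$. It achieves *exact recovery* if it outputs $(Z^{\sigma_1},\dots,Z^{\sigma_T})$ with probability $1-o(1)$, uniformly over admissible laws.

Thus edges may persist, and present edges may be correlated with future labels. We assume throughout that $T=n^{\tau+o(1)}$ for a fixed $\tau\ge0$. Constants may depend on $a,b,r,\tau$, and also on $\epsilon,t$ where these are fixed.

**Definition 2.2 (Edge DP for sequences).** Two sequences are *pair neighbors* if they differ only in the history of one pair of vertices. They are *event neighbors* if, in addition, that pair is an edge in one and a non-edge in the other throughout some time interval, and they agree at all other times. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP at the pair or event level if
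$$\Pr(\mathcal M(\mathbf A)\in S)\le e^\epsilon\Pr(\mathcal M(\mathbf A')\in S)+\delta$$
for all neighbors $\mathbf A,\mathbf A'$ of that kind and all sets $S$ of outputs.

Pair-level DP implies event-level DP, and both are ordinary edge DP when $T=1$. The *distance* between two sequences is the least number of neighbor steps joining them.

Our thresholds use the rate function
$$I(x)=\sup_{\theta\ge0}\Big\{\frac ar(1-e^{-\theta})+\frac br(1-e^{\theta})-\theta x\Big\}.\tag{1}$$
It is continuous and nonincreasing, with $I(0)=(\sqrt a-\sqrt b)^2/r$ and $I(x)=0$ for $x\ge(a-b)/r$. For $0\le x\le(a-b)/r$, let $\alpha,\beta>0$ solve $\alpha-\beta=x$ and $\alpha\beta=ab/r^2$. The supremum is attained at $e^\theta=a/(r\alpha)$, which gives
$$I(x)=J(\alpha,\beta):=\Big(\frac ar-\alpha+\alpha\log\frac{r\alpha}a\Big)+\Big(\frac br-\beta+\beta\log\frac{r\beta}b\Big).\tag{2}$$

### 2.1 Prior estimators and the stability mechanism

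The MLE maximizes $\langle A,Z^\sigma\rangle$ over balanced $\sigma$. The SDP maximizes $\langle A,Z\rangle$ subject to
$$Z\succeq0,\qquad Z_{vv}=1,\qquad Z_{uv}\ge0,\qquad Z\mathbf 1=K\mathbf 1.\tag{3}$$

For a deterministic estimator $\hat Z$, let $d_{\hat Z}(A)$ be the largest $k$ such that $\hat Z$ is constant on the graphs within $k$ edge flips of $A$. The stability mechanism studied by Seif et al. releases $\hat Z(A)$ if
$$d_{\hat Z}(A)+\operatorname{Lap}(1/\epsilon)>\log(1/\delta)/\epsilon,$$
and outputs $\perp$ otherwise. It is $(\epsilon,\delta)$-edge DP.

## 3. Main Results & Discussions

We first find the threshold of the stability mechanism. We then prove the matching converse for all mechanisms, and finally treat smaller values of $\delta$. Complete proofs are in the Appendix.

### 3.1 Stability-based Mechanisms

**Theorem 3.1.** *Let $T=1$, fix $\epsilon,t>0$, and let $\delta=n^{-t}$.*

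*(a) If $I(t/2\epsilon)>1$, the stability mechanism achieves exact recovery with either the SDP or the MLE.*

*(b) If $I(t/2\epsilon)<1$, it succeeds with probability at most $1/2+o(1)$ with every deterministic base estimator.*

Taking $\theta=\log\sqrt{a/b}$ in (1) gives the simpler sufficient condition
$$\frac{(\sqrt a-\sqrt b)^2}{r}>1+\frac t{2\epsilon}\log\sqrt{\frac ab}.$$
For the SDP, Theorem 3.5 of Seif et al. has $2+\frac{t+1}\epsilon(1+\log\sqrt{a/b})$ on the right.

*Main ideas behind Theorem 3.1(a).* Let $e_j(v)$ count the neighbors of $v$ in $C_j$. The *margin* of $v\in C_i$ is $D(v)=e_i(v)-\max_{j\ne i}e_j(v)$. A vertex can leave a community only if another enters, so the relevant quantity is a sum of two margins. Define
$$\mu(A,\sigma)=\min_{u,v:\ \sigma(u)\ne\sigma(v)}\big[D(u)+D(v)\big],\qquad \omega(A,\sigma)=\min_{y,z\in\mathbb R}\|A-yZ^\sigma-z\mathbf 1\mathbf 1^T\|.$$
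Each bracket is evaluated with the edge $uv$ removed, if it is present, and $\|\cdot\|$ is the spectral norm. One edge flip changes $\mu$ by at most one. We show that $Z^\sigma$ is the unique SDP optimum whenever $\mu>2+2r\omega$. A flip of $O(L)$ edges leaves $\omega=O(\sqrt L)$, so the SDP tolerates about $\mu$ flips.

For an efficient mechanism we replace $d_{\hat Z}$ by a computable score. Let $\rho(A,\sigma)$ be the minimum of $\sum_{u<v}|A_{uv}-M_{uv}|$ over symmetric $M\in[0,1]^{n\times n}$ with zero diagonal and $\omega(M,\sigma)\le L^{2/3}$. This is a convex program. Set
$$\psi(A)=\Big(\max_{\sigma\text{ balanced}}\ \min\big\{\mu(A,\sigma)-6rL^{2/3}-4,\ \ 2L^{4/3}-\rho(A,\sigma)\big\}\Big)_+.\tag{4}$$
The snapshots arrive in $N$ consecutive batches on a public schedule. The case $N=T$ is online, and $N=1$ is offline.

> **Algorithm 1: Repeated Stability Mechanism**
>
> 1. Set $\kappa=\min\{1/2,\sqrt{(1+\log N)/L}\}$, $\epsilon_1=(1-\kappa)\epsilon$ and $\epsilon_2=\kappa\epsilon$.
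> 2. Draw $\zeta$ from the exponential distribution with rate $\epsilon_1$.
> 3. For $i=1,\dots,N$:
>    - Let $\psi_i$ be the least value of $\psi$ in batch $i$. Draw an exponential $\nu_i$ with rate $\epsilon_2/2$.
>    - If $\psi_i+\zeta-\nu_i>1+\log(1/\delta)/\epsilon_1$, output the SDP solutions for the batch.
>    - Otherwise output $\perp$ and halt.

**Theorem 3.2.** *Algorithm 1 is $(\epsilon,\delta)$-DP at the pair level and runs in polynomial time. Fix $\epsilon,t>0$, and let $\delta=n^{-t}$ and $N=n^{o(1)}$. Then it achieves exact recovery if*
$$I(t/2\epsilon)>1+\tau/2.$$

The algorithm needs neither $a$ nor $b$. For $\tau=0$ it can run online, and its condition is the same as for one graph.

### 3.2 A Converse for All Mechanisms

**Theorem 3.3.** *Fix $\epsilon,t>0$ and let $\delta=n^{-t}$. Suppose that $T/\log n\to\infty$ and*
$$I(t/2\epsilon)<1+\tau/2.$$
*There is an admissible law under which every event-level $(\epsilon,\delta)$-DP mechanism recovers all snapshots with probability $o(1)$. If $\tau=0$, the law can be chosen so that, with probability $1-o(1)$, the mechanism is wrong on $\Omega(T)$ snapshots.*

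The converse allows offline access and unlimited computation, and it assumes only the weaker privacy notion. The threshold is therefore the same at both levels. For $\tau=0$ it also remains the same if we only ask that each snapshot, taken separately, be recovered with probability $1-o(1)$.

*Main ideas behind Theorem 3.3.* If $I(x)<1$, a typical graph contains vertices with margin about $xL$. Take two vertices that are evenly attached to two communities, and give each of them $xL$ persistent secret edges. Their labels now follow those of their secret neighbors. If $2x\epsilon<t$, group privacy applies to all the secret edges together, and a private mechanism can distinguish only about $n^{2x\epsilon}$ secrets.

We must therefore produce more label histories than this. To keep the margin close to $xL$, the secret neighbors must be nearly unanimous at *every* time. Exact unanimity allows at most $n$ histories, since the vertex then copies one other vertex. We let each secret neighbor carry a short fingerprint of the history instead. Allowing an arbitrarily small fraction of dissent then yields $n^C$ histories in $O(\log n)$ snapshots, for any fixed $C$. A second moment calculation and a small correction make each snapshot exactly an SBM.

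### 3.3 Sampling Mechanisms and Pure Privacy

Let $\Lambda=\log(2+T/L)$ at the event level and $\Lambda=1+T/L$ at the pair level. Put
$$\epsilon^*=\min\Big\{\frac{\log(1/\delta)}{\log n},\ \Lambda\Big\},$$
with $\epsilon^*=\Lambda$ when $\delta=0$.

**Theorem 3.4.** *Suppose that $I(0)>1+\tau/2$ and $0\le\delta\le1/n$. There are constants $c,C>0$, depending only on $a,b,r,\tau$, such that the following hold at either privacy level.*

*(a) If $\epsilon\ge C\epsilon^*$, some offline $(\epsilon,\delta)$-DP mechanism achieves exact recovery.*

*(b) If $\epsilon\le c\epsilon^*$, there is an admissible law under which every $(\epsilon,\delta)$-DP mechanism succeeds with probability $o(1)$.*

We note two consequences. First, for $T=O(\log n)$ a constant budget works for all $t$ at once, so Theorem 3.3 needs its assumption on $T$. Second, for $\tau>0$ every pure mechanism needs $\epsilon=\Omega(\log n)$. This is the order that Seif et al. identified as the drawback of randomized response.

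The pure mechanism is as follows. Call a balanced partition and a graph $(Z,A)$ *good* if all degrees of $A$ are at most $C_0L$ and
$$\sum_{e}A_e(Z_e-Z'_e)\ge c_0L\operatorname{ham}(Z,Z')\quad\text{for all balanced partitions }Z'.\tag{5}$$
Here $e$ ranges over unordered pairs, and the constants $0<c_0\le C_0$ are fixed in Appendix D.

> **Algorithm 2: Exponential Mechanism over Histories**
>
> 1. For each sequence $\mathbf Z$ of balanced partitions, let $\operatorname{score}(\mathbf Z)$ be the least distance from $\mathbf A$ to a sequence $\mathbf A'$ for which every $(Z_s,A'_s)$ is good.
> 2. Output $\mathbf Z$ with probability proportional to $\exp(-\epsilon\operatorname{score}(\mathbf Z)/2)$.

*Main ideas behind Theorem 3.4(a).* We count the histories with score at most $k$. At the event level, counting the edits directly gives $e^{O(k\log n)}$, which is too large when $\tau=0$. We instead predict each snapshot's labels from the earlier ones. On average, each mistake reveals $\Omega(\log n)$ nats about the edits, so there are only $O(k)$ mistakes. It suffices to record them at $O(k/\log n)$ vertices, which costs $O(\Lambda)$ nats per mistake.

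*Complexity.* Algorithm 1 solves two convex programs per snapshot. We do not know an efficient implementation of Algorithm 2.

## 4. Numerical Comparison

Table 2 evaluates the conditions for one graph with $r=2$ and $\delta=n^{-2}$. The entries come from the formulas and involve no simulation.

| $(a,b)$ | Seif et al., Thm. 3.5 (SDP) | Seif et al., Thm. 3.3 (MLE) | Exact threshold (both) |
|---|---|---|---|
| $(16,1)$ | 2.86 | 0.43 | 0.27 |
| $(9,1)$ | no $\epsilon$ | 1.50 | 0.92 |
| $(4,0.01)$ | no $\epsilon$ | 1.86 | 2.77 |

*Table 2. The value that $\epsilon$ must exceed under each condition.*

The last row gives a counterexample. The parameters $(a,b,\epsilon,t)=(4,0.01,2,2)$ satisfy the condition $(\sqrt a-\sqrt b)^2>2+(t+1)/\epsilon$ of Theorem 3.3 of Seif et al. However, $I(1/2)\approx0.79$, so the mechanism fails by Theorem 3.1(b). In their proof, the term $\frac{t+1}{2\epsilon}\log(a/b)$ loses a factor $\log n$ when it enters the union bound.

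## 5. Conclusion

We determined the exact threshold of the stability mechanism. With $\omega(\log n)$ arbitrarily dependent snapshots, up to polynomially many, and inverse-polynomial $\delta$, no private mechanism has a better threshold than repeated stability testing. We also found the order of the optimal pure budget. Our converse for all mechanisms uses dependence between snapshots, and does not give the sharp threshold for one graph or for independent snapshots. Open problems include: a) the online threshold for $\tau>0$; b) the sharp constants in Theorem 3.4; and c) an efficient pure mechanism with the optimal budget.

# Appendix

The standard facts we use are collected in Appendix E. Throughout, $n$ is sufficiently large.

## A. Proof of Theorem 3.1(a) (Stability of the SDP and the MLE)

**Lemma A.1.** *For every graph $A$, balanced $\sigma$ and $Z$ satisfying (3),*
$$\langle A,Z^\sigma-Z\rangle\ge\Big(\frac{\mu(A,\sigma)}2-1-r\,\omega(A,\sigma)\Big)\Phi,\qquad\text{where }\Phi=\frac1{2K}\sum_{u,v}|Z_{uv}-Z^\sigma_{uv}|.$$
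*If $Z$ is a balanced partition, then $\Phi\ge\operatorname{ham}(Z,Z^\sigma)/(2r)$.*

*Proof.* Let $\xi_i$ be the indicator vector of $C_i$. The matrix $P=Z^\sigma/K$ projects onto the span of the $\xi_i$. Put $X=(\mathrm{Id}-P)Z(\mathrm{Id}-P)\succeq0$. The entries of $Z$ lie in $[0,1]$ and its rows sum to $K$, so
$$\operatorname{tr}X=n-\langle Z,Z^\sigma\rangle/K=\Phi.$$
Define $y_{vj}=(Z\xi_j)_v/K$ and $\bar y_{ij}=\xi_i^TZ\xi_j/K^2$. These are nonnegative and sum to one over $j$, and $\bar y_{ij}=\bar y_{ji}$. For $v\in C_i$,
$$X_{vv}=1-2y_{vi}+\bar y_{ii}=\sum_{j\ne i}(2y_{vj}-\bar y_{ij}).\tag{6}$$
Hence $\sum_{v\in C_i}X_{vv}=K\sum_{j:j\ne i}\bar y_{ij}$ and $\Phi=K\sum_{i\ne j}\bar y_{ij}$.

Let $W=A-yZ^\sigma-z\mathbf 1\mathbf 1^T$ attain $\omega$. Then $\langle A,X\rangle=\langle W,X\rangle\le\omega\Phi$. Expanding $Z=X+PZ+ZP-PZP$ gives
$$\langle A,Z^\sigma-Z\rangle=\sum_i\sum_{v\in C_i}\sum_{j\ne i}(2y_{vj}-\bar y_{ij})\big(e_i(v)-e_j(v)\big)-\langle A,X\rangle.$$
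Write $e_i(v)-e_j(v)=D(v)+g_j(v)$, where $g_j(v)=\max_{l\ne i}e_l(v)-e_j(v)\ge0$.

*The margin terms.* Let $m_i=\min_{v\in C_i}D(v)$. Then $m_i+m_j\ge\mu-2$ for $i\ne j$. By (6), $X_{vv}\ge 0$ and the symmetry of $\bar y$, these terms contribute
$$\sum_vX_{vv}D(v)\ge K\sum_{i\ne j}\bar y_{ij}\frac{m_i+m_j}2\ge\Big(\frac\mu2-1\Big)\Phi.$$

*The remaining terms.* For $v\in C_i$ and $l\ne i$ we have $e_l(v)=zK+(W\xi_l)_v$. Thus $g_j(v)\le\sum_{l\ne i}|(W\xi_l)_v|$, and Cauchy–Schwarz gives $\sum_{v\in C_i}g_j(v)\le(r-1)K\omega$. Since $y_{vj}g_j(v)\ge0$, these terms contribute at least $-(r-1)\omega\Phi$. Adding the three bounds proves the first claim.

Now let $Z$ be a balanced partition, and let $n_{ij}$ be the number of vertices of $C_i$ in its $j$th part. Then
$$\Phi=n-\frac1K\sum_{i,j}n_{ij}^2\ge\sum_i\big(K-\max_jn_{ij}\big).$$
If $\Phi<K/2$, the maximizing indices $j$ are distinct, so $\operatorname{ham}\le\Phi$. Otherwise $\operatorname{ham}\le n\le2r\Phi$. ∎

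**Lemma A.2.** *Let $x>0$ satisfy $I(x)>1+\tau/2$. With $\mathbb P$-probability $1-o(1/T)$, we have $\mu\ge2xL$ and $\omega=O(\sqrt L)$, and all degrees are $O(L)$.*

*Proof.* Condition on $\sigma$. Fix $u,v$ in different communities and a competing community for each. With $uv$ removed, the sum of the two differences of neighbor counts has the law of $X-Y$. Here $X\sim\operatorname{Bin}(2K-2,p)$ and $Y\sim\operatorname{Bin}(m,q)$ are independent, and $m\le2K$. For $\theta\ge0$,
$$\Pr(X-Y\le2xL)\le\exp\big(2\theta xL-(2K-2)p(1-e^{-\theta})+2Kq(e^\theta-1)\big).$$
Optimizing over $\theta$ gives at most $e^{2p}n^{-2I(x)}$. A union bound gives $\mathbb P(\mu<2xL)=O(n^{2-2I(x)})=o(1/T)$.

Since $\mathbb E[A\mid\sigma]=(p-q)Z^\sigma+q\mathbf 1\mathbf 1^T-p\,\mathrm{Id}$, the bound on $\omega$ follows from Lemma E.1. The degree bound follows from the Chernoff bound and a union bound. ∎

*Proof of Theorem 3.1(a).* Choose $t/2\epsilon<x'<x$ with $I(x)>1$, and work on the event of Lemma A.2. Flipping at most $2x'L$ edges changes $A$ by $O(\sqrt L)$ in Frobenius norm. The new graph therefore has $\omega=O(\sqrt L)$ and $\mu\ge2(x-x')L$. By Lemma A.1, $Z^\sigma$ is its unique SDP optimum, and hence also its unique MLE. Both estimators are thus correct and have $d_{\hat Z}(A)\ge\lfloor2x'L\rfloor$. This exceeds $tL/\epsilon$ by $\Omega(L)$, so the test passes with probability $1-o(1)$. ∎

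## B. Proof of Theorem 3.2 (Repeated Stability Mechanism)

**The score.** One edge flip changes each of $\mu(\cdot,\sigma)$ and $\rho(\cdot,\sigma)$ by at most one, so the same is true of $\psi$. Suppose the inner minimum in (4) is positive for $\sigma$, and let $M$ attain $\rho(A,\sigma)$. Then
$$\|A-M\|\le\|A-M\|_F\le\sqrt{2\rho}\le2L^{2/3}.$$
So $\omega(A,\sigma)\le3L^{2/3}$, and the coefficient in Lemma A.1 is at least one. Hence $Z^\sigma$ is the unique SDP optimum. In particular, if $\psi(A)>1$, then $A$ and all its neighbors have the same unique optimum.

**Privacy.** Let $\mathbf A,\mathbf A'$ be pair neighbors. Their batch scores differ by at most one. Let $\mathsf{stop}$ be the batch at which the algorithm halts, with $\mathsf{stop}=N+1$ if it never does.

Suppose some noise values give $\mathsf{stop}=i$ on $\mathbf A$. Increase $\zeta$ by one and, if $i\le N$, increase $\nu_i$ by two. The new values give $\mathsf{stop}=i$ on $\mathbf A'$. This translation multiplies the noise density by at least $e^{-\epsilon}$, so
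$$\Pr_{\mathbf A}(\mathsf{stop}=i)\le e^\epsilon\Pr_{\mathbf A'}(\mathsf{stop}=i).$$

Let $i_0$ be the first batch of $\mathbf A$ with $\psi_{i_0}\le1$, or $N+1$ if there is none. For $i\le i_0$, the event $\mathsf{stop}=i$ produces the same output on both inputs. Also,
$$\Pr_{\mathbf A}(\mathsf{stop}>i_0)\le\Pr\big(\zeta>\log(1/\delta)/\epsilon_1\big)=\delta.$$
Together these prove $(\epsilon,\delta)$-DP.

**Recovery.** We prove a slightly more general statement. Suppose $\epsilon$ is bounded below, $N=n^{o(1)}$, and there are constants $0<x'<x$ with
$$I(x)>1+\tau/2,\qquad \log(1/\delta)/\epsilon\le2x'L.\tag{7}$$
By Lemma A.2 and a union bound, with probability $1-o(1)$ every snapshot has $\rho(A_s,\sigma_s)=0$ and $\psi(A_s)\ge2xL-o(L)$. This holds under every admissible law. Since $\kappa\to0$, the threshold of the test is at most $2x'L+o(L)$. Finally,
$$\mathbb E\max_i\nu_i\le2(1+\log N)/\epsilon_2=2\kappa L/\epsilon=o(L).$$
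So with probability $1-o(1)$, all tests pass and all outputs are correct. The hypothesis of the theorem implies (7), by continuity of $I$.

**Running time.** To compute $\psi(A)$, solve the SDP to inverse-polynomial accuracy and round its entries. If $\psi(A)>0$, Lemma A.1 shows that this returns the partition attaining (4). We evaluate (4) at the rounded matrix if it is a balanced partition, and return zero otherwise. The algorithm releases the rounded matrices.

Computing $\rho$ deterministically from above to within $1/n$ gives a score $\tilde\psi\in[\psi-1/n,\psi]$. Then $\tilde\psi/(1+1/n)$ has sensitivity at most one, is at most $\psi$, and equals $\psi-o(1)$. The arguments above apply to it unchanged. ∎

## C. Proofs of Theorems 3.3 and 3.1(b) (Converse Results)

### The construction

Fix $0<x\le(a-b)/r$ and $\lambda>I(x)$, and let $\alpha,\beta$ be as in (2). Choose $\eta\in(0,1/2)$ so small that
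$$J(\alpha-y,\beta+y)<\lambda\quad\text{for all }0\le y\le\eta x.\tag{8}$$
Set
$$w=\lceil4^{1/\eta}\rceil,\qquad k=\lfloor xL\rfloor,\qquad\ell=\lfloor L/(2\log w)\rfloor.$$
Let $2\le Q\le2^k$ be an integer. There is a code $g=(g_1,\dots,g_k):[Q]\to[w]^k$ in which any two codewords agree in at most $\eta k$ positions. It can be chosen greedily, because each codeword excludes at most a fraction $2^kw^{-\eta k}\le2^{-k}$ of all words.

For each *secret* $h\in[Q]^\ell$ we define $Q\ell$ snapshots, indexed by the times $(i,j)\in[\ell]\times[Q]$.

*Labels.* There are three kinds of vertices.

- For each $m\in[k]$ and $y\in[w]^\ell$ there are two *twins* $z^+_{m,y}$ and $z^-_{m,y}$. At time $(i,j)$ their labels are $(1,2)$ if $y_i=g_m(j)$, and $(2,1)$ otherwise. There are at most $2k\sqrt n$ twins.
- There are two *special* vertices $u,v$. At time $(i,j)$ their labels are $(1,2)$ if $j=h_i$, and $(2,1)$ otherwise.
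- All other vertices are *static*. Their labels are fixed so that the labeling is balanced at all times.

*Edges.* There are also three kinds of edges.

- At each time, the graph on $[n]\setminus\{u,v\}$ is a fresh SBM with the current labels. It does not depend on $h$.
- Each of $u,v$ has a fixed set of static neighbors, with $\lfloor\beta L\rfloor$ in each of communities 1 and 2 and $\lfloor bL/r\rfloor$ in each other community. The two sets are disjoint.
- For each $m\in[k]$, put $y^m=(g_m(h_1),\dots,g_m(h_\ell))$. At all times, $u$ is joined to $z^+_{m,y^m}$ and $v$ is joined to $z^-_{m,y^m}$. These are the $2k$ *secret edges*.

Finally, we rename the vertices by one uniform random permutation, common to all times.

Consider time $(i,j)$. If $j=h_i$, all secret neighbors of $u$ share its label. Otherwise the number that do not is $|\{m:g_m(j)=g_m(h_i)\}|\le\eta k$. The same count applies to $v$.

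Say that a vertex of $C_1\cup C_2$ has *type $f$* if it has $\lfloor\beta L\rfloor+k-f$ neighbors in its own community, $\lfloor\beta L\rfloor+f$ in the other of $C_1,C_2$, and $\lfloor bL/r\rfloor$ in each remaining community. An *$f$-pair* consists of two vertices of type $f$, one in $C_1$ and one in $C_2$, that are nonadjacent and have no common neighbor. At every time, $u$ and $v$ form an $f$-pair for some $f\le\eta k$ determined by $h$ and the time.

**Lemma C.1.** *For every secret and time, the law of the labeled snapshot has a density $\phi$ with respect to $\mathbb P$ that satisfies*
$$\mathbb E_{\mathbb P}\,\phi^2\le\chi:=(1+rn^{\lambda-1})^2\,(1+C'L^2/n),$$
*where $C'$ is a constant.*

*Proof.* Let $X_f$ count the $f$-pairs. We first show that $\phi=X_f/\mathbb EX_f$. Give each labeled graph with one marked $f$-pair the weight $\mathbb P(\sigma,A)/\mathbb EX_f$. Under this probability measure, the labeling, the marked pair and its two neighborhoods are uniform over their possible values. These values form one orbit under vertex permutations. Given them, the remaining edges form an SBM. This is exactly the law of our snapshot with $\{u,v\}$ marked, and forgetting the mark proves the claim.

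Now condition on $\sigma$, and let $\pi$ be the probability that a given vertex of $C_1\cup C_2$ has type $f$. It is a product of $r$ binomial point probabilities. By Stirling's formula and (8), uniformly in $f\le\eta k$,
$$\pi=n^{-J(\alpha-f/L,\ \beta+f/L)+o(1)}\ge n^{-\lambda}.$$
Each of these binomials has $\Theta(n)$ trials, and its mean and prescribed value are $\Theta(L)$. Removing $O(1)$ trials multiplies the point probability by $1+O(L/n)$. Changing the prescribed value by $O(1)$ multiplies it by $O(1)$.

Let $U\subseteq C_1\cup C_2$ have at most four vertices. Given the edges inside $U$, the types of its vertices are independent. Moreover, $U$ spans an edge with probability $O(L/n)$. Hence all vertices of $U$ have type $f$ with probability $\pi^{|U|}(1+O(L/n))$. The same estimate holds if we also require that $U$ span no edge.

Two nonadjacent vertices of type $f$ have independent uniform neighborhoods with the prescribed counts. These intersect with probability $O(L^2/n)$. Also, $X_f$ is at most the product of the numbers of type-$f$ vertices in $C_1$ and in $C_2$. Therefore
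$$\mathbb EX_f=K^2\pi^2\big(1+O(L^2/n)\big),\qquad\mathbb EX_f^2\le(K^2\pi^2+K\pi)^2\big(1+O(L/n)\big).$$
The lemma follows from $1/(K\pi)\le rn^{\lambda-1}$. ∎

**Lemma C.2.** *Suppose $Q\ell\le T$, and let $R=\lfloor T/(Q\ell)\rfloor$. There is an admissible law under which, for every event-level $(\epsilon,\delta)$-DP mechanism, the probability of being wrong on at most $\ell/2$ snapshots is at most*
$$e^{2k\epsilon}\Big[(4/Q)^{\ell/2}+2k\delta\Big]+Q\ell\,\min\Big\{\sqrt{\chi-1},\ \frac\chi R\Big\}.\tag{9}$$

*Proof.* Split the first $RQ\ell$ times into $R$ consecutive windows of length $Q\ell$. Fill any remaining times with independent samples from $\mathbb P$. Choose a window and a secret $h$ uniformly and independently.

For a time $s$ in any window, let $\phi_s$ be the density of the construction's snapshot at the corresponding position, averaged over $h$. By Lemma C.1 and convexity, $\mathbb E_{\mathbb P}\phi_s^2\le\chi$. Independently of everything else, draw a *filler* snapshot for time $s$ with density proportional to $(1-\phi_s/R)_+$. If this function vanishes identically, the filler will never be used.

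The *ideal* sequence uses the construction in the chosen window and fillers in the other windows. The *actual* sequence keeps each snapshot of the construction with probability $\min\{1,R/\phi_s\}$, evaluated at that snapshot, and otherwise replaces it by its filler.

*The actual sequence is admissible.* At time $s$, a kept snapshot contributes the density $\min\{\phi_s/R,1\}$. The independent filler is used with the remaining probability, and so contributes $(1-\phi_s/R)_+$. These sum to one.

*The two sequences rarely differ.* A given snapshot of the construction is replaced with probability
$$\mathbb E_{\mathbb P}(\phi_s-R)_+\le\min\big\{\mathbb E_{\mathbb P}|\phi_s-1|,\ \mathbb E_{\mathbb P}\phi_s^2/R\big\}\le\min\big\{\sqrt{\chi-1},\ \chi/R\big\}.$$
A union bound gives the last term of (9).

*Recovery on the ideal sequence.* Condition on all its randomness except $h$, which remains uniform. Deleting the secret edges throughout the chosen window gives a sequence that does not depend on $h$. It lies at event distance at most $2k$ from the input.

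Let $S_h$ be the set of outputs that are wrong at no more than $\ell/2$ times of the window when the secret is $h$. The true partitions in the block $\{i\}\times[Q]$ determine $h_i$, since $u$ joins the static vertices of community 1 only at time $(i,h_i)$. An output in $S_h$ is entirely correct on at least $\ell/2$ blocks. A fixed output therefore lies in $S_h$ for at most $2^\ell Q^{\ell/2}$ of the $Q^\ell$ secrets. Lemma E.2 gives the first term of (9). ∎

*Proof of Theorem 3.3.* By continuity, we can choose $0<x\le(a-b)/r$ and $\lambda$ with
$$2x\epsilon<t,\qquad I(x)<\lambda<1+\tau/2.$$
Since $\ell=\Theta(L)$, a large enough constant $Q$ gives $(4/Q)^{\ell/2}\le n^{-t}$. Then $Q\ell=O(L)$, so $Q\ell\le T$. The first term of (9) is $O(Ln^{2x\epsilon-t})=o(1)$.

Suppose $\tau>0$. Then $R=n^{\tau+o(1)}$ and $\chi=O(n^{2(\lambda-1)_+})$, where $2(\lambda-1)_+<\tau$. The second term of (9) is $o(1)$, which proves the theorem in this case.

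Suppose $\tau=0$. Then $\lambda<1$, so $\chi-1\le n^{-\Omega(1)}$ and the second term is $o(1)$ even for $R=1$. Apply Lemma C.2 with horizon $Q\ell$. Stretch the resulting sequence to length $T$ by repeating each snapshot consecutively at least $\lfloor T/(Q\ell)\rfloor$ times. Stretching preserves admissibility and event neighbors.

A private mechanism for the long sequence gives one for the short sequence, by taking the most frequent answer in each run. With probability $1-o(1)$, more than $\ell/2$ of these answers are wrong. In each such run, at least half of the original answers are wrong. This gives at least $T/(8Q)$ wrong snapshots. ∎

*Proof of Theorem 3.1(b).* Choose $x$ and $\lambda<1$ as above, and take $Q=2$. Consider time $(1,1)$ under two secrets, one with $h_1=1$ and one with $h_1=2$, using the same randomness. The two graphs have different partitions, and both are within $2k$ flips of a common graph. So the estimator cannot be correct with $d_{\hat Z}\ge2k$ on both.

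By Lemma C.1, each labeled graph has a law within total variation distance $\sqrt{\chi-1}=o(1)$ of $\mathbb P$. Hence
$$\mathbb P\big(\hat Z(A)=Z^\sigma,\ d_{\hat Z}(A)\ge2k\big)\le1/2+o(1).$$
When $d_{\hat Z}(A)<2k\le 2xL$, the test passes with probability $o(1)$, because $2x<t/\epsilon$. ∎

## D. Proof of Theorem 3.4 (Optimal Budget for $\delta\le1/n$)

Fix $x>0$ with $I(x)>1+\tau/2$. Take $c_0=x/(8r)$ and a large enough constant $C_0\ge c_0$. By Lemmas A.1 and A.2, under every admissible law all pairs $(Z^{\sigma_s},A_s)$ are good with probability $1-o(1)$.

Adding (5) for two good pairs $(Z',A')$ and $(Z'',A'')$ gives
$$2c_0L\operatorname{ham}(Z',Z'')\le\sum_e(A'_e-A''_e)(Z'_e-Z''_e).\tag{10}$$

**Lemma D.1.** *Suppose each snapshot of $\mathbf A$ belongs to a good pair. At either privacy level, and for every integer $k\ge1$, at most $\exp(C_1k\Lambda)$ sequences have score at most $k$, where $C_1$ is a constant.*

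*Proof.* For each such sequence $\mathbf Z$, fix a graph sequence attaining its score and call it the *witness*. The witness differs from $\mathbf A$ in the histories of at most $k$ pairs.

**Step 1: heavy vertices.** If $k\le c_0LK/2$, let $B$ be the set of vertices that meet at least $c_0L$ of these pairs. Otherwise let $B=[n]$. In both cases $|B|\le2rk/(c_0L)$, and there are $e^{O(k)}$ possible sets $B$. It suffices to bound the size of the family $\mathcal F$ of sequences with one given $B$.

**Step 2: encoding a history by corrections.** A *predictor* assigns to each past $Z_{<s}$ a partition $\hat Z_s$ that occurs at time $s$ in some member of $\mathcal F$. Fix a labeling $\hat\sigma$ of $\hat Z_s$, and let $\sigma$ be a labeling of $Z_s$ closest to it. Set $Y_s(v)=0$ if $\sigma(v)=\hat\sigma(v)$, and $Y_s(v)=\sigma(v)$ otherwise.

We claim that, within $\mathcal F$, the past and the corrections $(Y_s(v))_{v\in B}$ determine $Z_s$. This is clear if $B=[n]$, so let $k\le c_0LK/2$. By (10), any two members of $\mathcal F$ have partitions within distance $k/(c_0L)\le K/2$ at time $s$.

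Take two members with the same past and the same corrections on $B$. Their labelings differ on a set $U$ disjoint from $B$. Both labelings are within $K/2$ of $\hat\sigma$, so $|U|\le K$. A nontrivial renaming of communities changes at least $2K$ labels, so the distance between the two partitions is exactly $|U|$. Only pairs meeting $U$ contribute to (10), and each vertex of $U$ meets fewer than $2c_0L$ pairs on which the two witnesses differ. Thus (10) forces $U=\emptyset$, which proves the claim.

By induction on $s$, the corrections on $B$ determine the whole sequence. Hence $|\mathcal F|\le(r+1)^{|B|T}$, which proves the lemma at the pair level. From now on we work at the event level.

**Step 3: a predictor with few mistakes.** Let $\mathbf Z$ be uniform on $\mathcal F$. Let $\Delta_{s,e}\in\{-1,0,1\}$ be the entry of its witness minus the entry of $\mathbf A$. We write $H$ for entropy and $\operatorname{MI}$ for mutual information.

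Fix $s$ and condition on $Z_{<s}$. Let $m_s$ be the expected value of $\operatorname{ham}$ between two conditionally independent copies of $Z_s$. Taking expectations in (10) gives
$$\sum_e\operatorname{Cov}(\Delta_{s,e},Z_{s,e})\ge c_0Lm_s.$$
The weights $\mathbb E|\Delta_{s,e}|$ sum to at most $2C_0L$ at each vertex. The variance of $Z_{s,e}$ is half the probability that the two copies differ at $e$, and they can differ only at pairs that meet a mismatched vertex. Therefore
$$\sum_e\mathbb E|\Delta_{s,e}|\operatorname{Var}(Z_{s,e})\le C_0Lm_s.$$
Apply Lemma E.3(b) with $\theta=c_0/(2C_0)$, sum over $e$, and average over the past. This gives
$$\sum_e\operatorname{MI}(\Delta_{s,e};Z_{s,e}\mid Z_{<s})\ge\frac{c_0^2}{4C_0}L\,\mathbb Em_s.$$
Write $\Delta_e=(\Delta_{s,e})_{s\le T}$. Each term on the left is at most $\operatorname{MI}(\Delta_e;Z_s\mid Z_{<s})$. Summing over $s$ with the chain rule yields
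$$\frac{c_0^2}{4C_0}L\sum_s\mathbb Em_s\le\sum_e\operatorname{MI}(\Delta_e;\mathbf Z)\le\sum_eH(\Delta_e).$$

Since $\mathbf A$ is fixed, $\Delta_e$ is determined by the indicators of $|\Delta_{s,e}|\ne|\Delta_{s-1,e}|$, where $\Delta_{0,e}=0$. Over all $s$ and $e$, at most $2k$ of these indicators are nonzero. Subadditivity of entropy and Lemma E.3(a) with $\gamma=1/(n^2T)$ give
$$\sum_eH(\Delta_e)\le2k\log(rn^2T)+1=O(kL).$$
Hence $\sum_s\mathbb Em_s=O(k)$. For each past, choose $\hat Z_s$ in the conditional support of $Z_s$ with conditional expected distance at most $m_s$ from $Z_s$. For this predictor, the expected number of nonzero corrections is $O(k)$.

**Step 4: counting.** Use Step 2 and Lemma E.3(a) with $\gamma=L/(L+T)$:
$$\log|\mathcal F|=H(\mathbf Z)\le\sum_{s}\sum_{v\in B}H(Y_s(v))\le O(k)\log\frac r\gamma+\gamma|B|T=O(k\Lambda).\qquad∎$$

*Proof of Theorem 3.4(a).* Suppose first that $\epsilon^*=\log(1/\delta)/L$. Then $\epsilon\ge C$, and (7) holds for large $C$. Algorithm 1 with one batch succeeds.

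Otherwise $\epsilon^*=\Lambda$, and we use Algorithm 2. Its scores have sensitivity one, so it is $\epsilon$-DP. When all snapshots are good, the true sequence has score zero, and (10) shows that every other sequence has score at least $2c_0L$. By Lemma D.1, the error probability is then at most
$$\sum_{k\ge2c_0L}\exp(C_1k\Lambda-\epsilon k/2),$$
which is $o(1)$ for large $C$. ∎

*Proof of Theorem 3.4(b).* For any $m=O(L)$, a small enough $c$ gives $e^{m\epsilon}m\delta\le m\sqrt\delta=o(1)$. This controls the term involving $\delta$ in each packing bound below. Let $C_2$ be a large constant.

*Case 1: $T\ge C_2L$, event level.* Use the construction of Appendix C with $x=(a-b)/r$, $\lambda=1/3$ and
$$Q=\min\{\lfloor T/\ell\rfloor,\ 2^k,\ \lfloor n^{1/4}\rfloor\}.$$
Then $\sqrt{\chi-1}=O(n^{-1/3})$, so the last term of (9) is $o(1)$. Since $\log T=O(L)$ and $C_2$ is large, $\log(Q/4)=\Omega(\Lambda)$. Thus $(4/Q)^{\ell/2}=e^{-\Omega(L\Lambda)}$, and (9) is $o(1)$ for small $c$.

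For the other two cases, draw $(\sigma,A)\sim\mathbb P$ and choose $u\in C_1$ and $v\in C_2$ uniformly. Exchanging the names of $u$ and $v$ gives another labeled graph with law $\mathbb P$. With probability $1-o(1)$ all degrees are at most $C_0L$, and then the exchange affects at most $m=\lceil4C_0L\rceil$ pairs.

*Case 2: $T\ge C_2L$, pair level.* At each time, use the original or the exchanged graph according to an independent fair coin. Given $(\sigma,A,u,v)$, there are $2^T$ equally likely histories. By Lemma E.2, the success probability is at most $e^{m\epsilon}(2^{-T}+m\delta)+o(1)$, which is $o(1)$ for small $c$.

*Case 3: $T<C_2L$, either level.* Here $\epsilon^*=O(1)$, and a one-graph packing argument, as in Chen et al. (2023), suffices. Use the exchanged graph at all times. Given $(\sigma,A)$, there are $K^2$ equally likely partitions. By Lemma E.2, the success probability is at most $e^{m\epsilon}(K^{-2}+m\delta)+o(1)$, which is again $o(1)$ for small $c$. ∎

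## E. Auxiliary Results

**Lemma E.1** (Hajek et al., 2016a, Theorem 5). *Let $A$ be symmetric with zero diagonal and independent $[0,1]$-valued entries above the diagonal, each with mean at most $p$. Suppose $c_1\log n/n\le p\le1-c_2$ for constants $c_1,c_2>0$. For every $c>0$ there is $c'>0$ such that $\|A-\mathbb EA\|\le c'\sqrt{np}$ with probability at least $1-n^{-c}$.*

**Lemma E.2** (Packing). *Let $\mathcal M$ be $(\epsilon,\delta)$-DP, and let finitely many inputs $\mathbf A^h$ lie within distance $m$ of an input $\mathbf A^0$. Suppose every output belongs to at most a fraction $\varrho$ of the sets $S_h$. Then the average over $h$ of $\Pr(\mathcal M(\mathbf A^h)\in S_h)$ is at most $e^{m\epsilon}(\varrho+m\delta)$.*

*Proof.* Applying Definition 2.2 at most $m$ times gives $\Pr(\mathcal M(\mathbf A^h)\in S_h)\le e^{m\epsilon}\big(\Pr(\mathcal M(\mathbf A^0)\in S_h)+m\delta\big)$. Now average over $h$. ∎

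**Lemma E.3.**

*(a) If $Y\in\{0,1,\dots,r\}$ and $0<\gamma\le1$, then $H(Y)\le\Pr(Y\ne0)\log(r/\gamma)+\gamma$.*

*(b) If $\Delta\in\{-1,0,1\}$, $Z\in\{0,1\}$ and $0\le\theta\le1$, then*
$$\operatorname{MI}(\Delta;Z)\ge\theta\operatorname{Cov}(\Delta,Z)-\theta^2\,\mathbb E|\Delta|\operatorname{Var}(Z).$$

*Proof.* For (a), bound the entropy by the cross-entropy against the law proportional to $(1,\gamma/r,\dots,\gamma/r)$.

For (b), let $F=\theta\Delta(Z-\mathbb EZ)$. The Donsker–Varadhan inequality gives $\operatorname{MI}(\Delta;Z)\ge\mathbb EF-\log\mathbb E_\otimes e^F$, where $\mathbb E_\otimes$ refers to the product of the marginals. We have $\mathbb EF=\theta\operatorname{Cov}(\Delta,Z)$ and $\mathbb E_\otimes F=0$. Since $|F|\le1$, we also have $e^F\le1+F+F^2$. Hence $\log\mathbb E_\otimes e^F\le\theta^2\,\mathbb E|\Delta|\operatorname{Var}(Z)$. ∎
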